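\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Scaled Eigenvalue Moduli for Products of Spherical Matrices with Repeated Factors}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Chang and Qi (2017) showed that the scaled eigenvalues of a product of $m$ independent $n\times n$ spherical matrices have a limiting distribution which does not depend on how $m$ varies with $n$. We prove that the scaled moduli converge in probability to the same radial law when the factors are repeated according to a deterministic word from one of two classes. The first consists of words of unrestricted length in which long runs of one letter, or many different letters, occur within bounded distance of most positions. The second consists of all words of length $o(n^{1/10})$ in a fixed finite alphabet. In particular, two matrices multiplied in the order given by the digits of any binary normal number obey this law for every sequence of lengths. The results extend to bi-unitarily invariant ensembles whose logarithmic singular values converge in mean.
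}

\section{Introduction}

Products of random matrices model linear evolution in a disordered environment; Ipsen (2015) surveys their applications. Most results on the eigenvalues of long products of large matrices require each factor to be a new independent sample. In many applications, however, a few matrices are used over and over. Examples are the layers of a medium made of two materials, the modes of a switched linear system, and the weights of a recurrent network.

A matrix from the spherical ensemble has the form $X=A^{-1}B$, where $A$ and $B$ are independent $n\times n$ complex Ginibre matrices. Let $X_1,X_2,\dots$ be independent copies of $X$. For a word $w=i_1i_2\cdots i_m$ whose letters are positive integers, put
\begin{equation}\label{word}
w(X)=X_{i_1}X_{i_2}\cdots X_{i_m}.
\end{equation}
We write $|w|=m$. The eigenvalues of $w(X)$ are denoted by $z_1,\dots,z_n$, with $|z_1|\ge\dots\ge|z_n|$.

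For distinct letters and fixed $m$, the limiting spectral distribution was found by G\"otze, K\"osters and Tikhomirov (2015) and by Zeng (2016). Chang and Qi (2017) allowed an arbitrary sequence $m=m_n$, still with distinct letters. They proved that the empirical distribution of the points $(\arg z_j,|z_j|^{1/m_n})$ converges almost surely to $\mathrm{Unif}[0,2\pi)\otimes\nu$, where
\begin{equation}\label{nu}
\nu((0,r])=\frac{r^2}{1+r^2},\qquad r>0.
\end{equation}
Jiang and Qi (2019) treated Ginibre and truncated unitary factors. The proofs for growing $m$ use the determinantal density of the eigenvalues. For singular values of long products of independent non-Gaussian factors, see Hanin and Jiang (2025).

The limit \eqref{nu} is also the limit for the power $X_1^m$, which has a single letter. This agreement between powers and independent products is familiar from free probability (Haagerup and Larsen, 2000; Burda, Nowak and Swiech, 2012). It suggests that the limit is free of the word as well as of its length.

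Little is known between these two extremes. For a fixed polynomial in Ginibre matrices, convergence of the spectral distribution was proved by Cook, Guionnet and Husson (2022) in degree two, and by Han (2026) in every fixed degree. For fixed $n$ and independently drawn letters, Aoun and Sert (2021) identified the growth rates of the $|z_j|$ with the Lyapunov exponents. Neither result lets $m$ and $n$ grow together. A similar exchange of the two limits is an assumption in the derivation by Clark (2026) of the Lyapunov spectrum of recurrent networks.

In this paper we obtain the limit of the scaled moduli for a large class of deterministic words of unrestricted length, and for all words of length $o(n^{1/10})$ in a fixed alphabet. In the first case the number of factors may be far larger than the number of random variables in the model. The main tool, Lemma \ref{rank}, says that a bounded perturbation of small rank cannot substantially increase the mean logarithm of the modulus of a coefficient of the characteristic polynomial. The perturbation may depend on the matrices, and the error per factor is uniform in $m$. We use this freedom to give a power of one letter rank exactly $k$, after which the $k$-th coefficient splits into factors belonging to short subwords.

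\section{Main Results}

Extend a word $w$ of length $m$ periodically. Its \emph{windows of length $N$} are the $m$ strings $i_j\cdots i_{j+N-1}$, $1\le j\le m$. Call $w$ \emph{$(L,N)$-rich} if one of the following holds:
\begin{itemize}
\item a proportion at least $1-1/L$ of these windows contain $L$ consecutive copies of the letter $1$;
\item a proportion at least $1-1/L$ of these windows contain $L$ different letters.
\end{itemize}
We consider deterministic words $w_n$, of length $m_n$, satisfying one of two conditions.
\begin{itemize}
\item[(a)] For every $L$ there is an $N$ such that $w_n$ is $(L,N)$-rich for all large $n$.
\item[(b)] All the $w_n$ use one finite alphabet, and $m_n=o(n^{1/10})$.
\end{itemize}
Condition (a) places no upper bound on $m_n$. For the eigenvalues of $w_n(X)$, define
\[
\nu_n=\frac1n\sum_{j=1}^n\delta_{|z_j|^{1/m_n}},\qquad
\mu_n=\frac1n\sum_{j=1}^n\delta_{(\arg z_j,\,|z_j|^{1/m_n})}.
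\]

\begin{theorem}\label{thm1}
Let $X_1,X_2,\dots$ be independent matrices from the spherical ensemble, and assume (a) or (b). Then $\nu_n$ converges weakly in probability to $\nu$, and $\E\mu_n$ converges weakly to $\mathrm{Unif}[0,2\pi)\otimes\nu$.
\end{theorem}

This is a case of a more general result. Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a matrix $A$. A \emph{$k$-frame} is an $n\times k$ matrix with orthonormal columns. Set
\[
\Gamma_k(A)=\int\tfrac12\log\det(F^*A^*AF)\,dF ,
\]
where $dF$ is the uniform distribution on $k$-frames. A random matrix $X$ is \emph{bi-unitarily invariant} if $UXU'$ has the law of $X$ for all unitary $U,U'$. For such a matrix, $\E\Gamma_k(X)$ is the sum of the $k$ largest Lyapunov exponents of a product of independent copies (Newman, 1986).

\begin{theorem}\label{thm2}
For each $n$, let $X_1,X_2,\dots$ be independent copies of a bi-unitarily invariant $n\times n$ matrix $X$. Suppose that
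\begin{equation}\label{hyp}
\lim_{n\to\infty}\E\int_0^1\big|\log s_{\lceil nx\rceil}(X)-\lambda(x)\big|\,dx=0
\end{equation}
for some nonrandom integrable function $\lambda$. If (a) or (b) holds, then
\begin{equation}\label{conc}
\lim_{n\to\infty}\ \max_{1\le k\le n}\ \frac1n\,
\E\Big|\frac1{m_n}\sum_{j=1}^k\log|z_j|-\E\Gamma_k(X)\Big|=0 .
\end{equation}
If in addition $m_n\to\infty$, then \eqref{conc} also holds with $s_j(w_n(X))$ in place of $|z_j|$.
\end{theorem}

The word of length one is allowed. So the scaled moduli behave asymptotically like the moduli for a single factor, which are the subject of the single ring theorem (Guionnet, Krishnapur and Zeitouni, 2011).

\vspace{8pt}
\noindent{\bf Remark 1.} Let $w_n$ consist of the first $m_n$ terms of a fixed sequence in a finite alphabet. If $m_n\to\infty$, condition (a) holds in each of these cases.
\begin{itemize}
\item The sequence is normal, for example Champernowne's.
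\item The sequence is a typical path of a stationary ergodic process in which runs of the letter $1$ of every length have positive probability. This follows from the ergodic theorem; no mixing is needed.
\item The sequence is the M\"obius function, with its value $0$ serving as the letter $1$. By the Chinese remainder theorem, runs of zeros of any given length occur along an arithmetic progression.
\end{itemize}
Subsequences with bounded $m_n$ fall under (b). Hence for these sequences Theorem \ref{thm1} and \eqref{conc} hold for \emph{every} choice of $m_n$. The same applies to the words $12\cdots m_n$.

\vspace{8pt}
\noindent{\bf Remark 2.} In the ergodic case above, fix the matrices and let $\lambda_1,\dots,\lambda_n$ be the Lyapunov exponents of the resulting cocycle. Choose $m_n$ so large that $|m_n^{-1}\log s_j(w_n(X))-\lambda_j|\le1/n$ for all $j$ with probability at least $1-1/n$. Theorem \ref{thm2} then gives the limiting Lyapunov spectrum. For spherical matrices, the empirical distribution of the $e^{\lambda_j}$ converges in probability to $\nu$.

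\vspace{8pt}
\noindent{\bf Remark 3.} We prove convergence in probability rather than almost surely, and uniformity of the arguments only for $\E\mu_n$. We expect \eqref{conc} to hold for all deterministic words, but do not prove it. For instance, the Fibonacci and Thue--Morse words are covered only under (b).

\vspace{8pt}
\noindent{\bf Remark 4.} Bounding growth rates from below by subharmonicity is an idea of Herman (1983). Lemma \ref{schur} is a form of known relations between the Schur and QR decompositions; see Kostlan (1992), Dedieu and Shub (2003), and Kieburg and K\"osters (2016). The nilpotent perturbation in Lemma \ref{nil} uses the deadbeat feedback of control theory. The auxiliary chains of subspaces used later are weighted automata, as in noncommutative identity testing.

\section{Proof}

We first reduce Theorem \ref{thm2} to two inequalities for matrices with bounded, nonrandom singular values. For $0\le k\le n$, let $\Phi_k(A)$ be the sum of the logarithms of the $k$ largest singular values of $A$, and let $\Psi_k(A)$ be the corresponding sum for the moduli of the eigenvalues. Then $\Phi_k(A)=\log\|\wedge^kA\|$ and
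\begin{equation}\label{chain}
\log|\Tr\wedge^kA|-n\log2\le\Psi_k(A)\le\Phi_k(A).
\end{equation}

\begin{lemma}\label{lip}
Let $u$ be plurisubharmonic on the square complex matrices of a given size. Suppose that $u(A+tB)\le K\log|t|+O(1)$ as $|t|\to\infty$, for every $A$ and every $B$ of rank one. Let $\bar u(A)$ be the mean of $u(UAU')$ over independent Haar unitary $U,U'$. Then, for $A$ invertible and any $A'$,
\[
\bar u(A')\le\bar u(A)+K\sum_j\log^+\frac{s_j(A')}{s_j(A)} .
\]
\end{lemma}

\begin{proof}
Fix $U,U'$ and all but one entry of a diagonal matrix $D$, and call the remaining entry $t$. Unless it is identically $-\infty$, the mean of $u(UDU')$ over $|t|=r$ is a nondecreasing convex function of $\log r$ with slope at most $K$. It is at least the value at $t=0$. Average over $U,U'$ and change the singular values one at a time.
\end{proof}

We say that a function has \emph{order $K$} in a matrix if it is a polynomial of degree at most $K$ in the minors of that matrix. If the letter $i$ occurs $K$ times in $w$, the entries of $\wedge^kw(X)$ have order $K$ in $X_i$. Minors are affine along directions of rank one. Therefore Lemma \ref{lip} applies to $\log|f|$ for $f$ of order $K$, and to $\max_k(\Phi_k(w(X))-a_k)$ for constants $a_k$. It also applies to $\Psi_k(w(X))$, which is the decreasing limit of $2^{-r}\Phi_k(w(X)^{2^r})$. Taking $u(A)=\log\|Ae_1\wedge\dots\wedge Ae_k\|$ gives
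\begin{equation}\label{Glip}
|\Gamma_k(A)-\Gamma_k(A')|\le\sum_j|\log s_j(A)-\log s_j(A')| .
\end{equation}

Write $w=w_n$ and $m=m_n$. We shall prove
\begin{align}
\E\max_{0\le k\le n}\big(\Phi_k(w(X))-m\E\Gamma_k(X)\big)&\le o(nm)&&\text{if }m\to\infty,\label{up}\\
\min_{0\le k\le n}\big(\E\Psi_k(w(X))-m\E\Gamma_k(X)\big)&\ge-o(nm)&&\text{under (a) or (b).}\label{low}
\end{align}
Applied to the power $w^n$, \eqref{up} gives the same bound for $\Psi_k(w(X))$ with no condition on $m$. Since $\E|Y|=2\E Y^+-\E Y$, Theorem \ref{thm2} follows from \eqref{chain}, \eqref{up} and \eqref{low}.

Given $\eps>0$, \eqref{hyp} provides $R\ge2$ and nonrandom diagonal matrices $\Sigma$ with entries in $[1/R,R]$ such that $\E\sum_j|\log s_j(X)-\log s_j(\Sigma)|\le\eps n$ for large $n$. Replace the singular values of the letters by those of $\Sigma$, one letter at a time. By Lemma \ref{lip} and \eqref{Glip}, the left sides of \eqref{up} and \eqref{low} change by at most $2\eps nm$. So it suffices to prove these inequalities when
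\begin{equation}\label{model}
X_i=U_i\Sigma U_i',
\end{equation}
with independent Haar unitary $U_i,U_i'$. We assume \eqref{model} until the proof of Theorem \ref{thm2} is complete. The letter $C$ denotes constants depending only on $R$, unless stated otherwise.

Put $g_k=\Gamma_k(\Sigma)$. The increment $g_k-g_{k-1}$ is the mean logarithm of the distance from the $k$-th column of $X_1$ to the span of the earlier columns. It lies in $[-\log R,\log R]$, and it is nonincreasing in $k$ because the columns are exchangeable.

The following known facts will be needed.

\vspace{6pt}
\noindent{\bf Result 1.} Let $G$ be $n\times n$ with independent complex normal entries of variance $1/n$. Then $\E\|G\|\le3$. The squared diagonal entries in the QR decomposition of $\sqrt n\,G$ are independent gamma variables with parameters $n,n-1,\dots,1$. For the digamma function we have $\psi(j)\le\log j$ and $\sum_{j\le q}\psi(j)\ge q\log q-q$. Hence a $q\times q$ corner $A$ of $G$, or of a Haar unitary matrix, satisfies
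\begin{equation}\label{corner}
\E\log|\det A|\ge-\frac q2\log\frac{en}q\ge-\frac n2 .
\end{equation}

\noindent{\bf Result 2.} Finitely many independent Haar unitary matrices are asymptotically free, in probability, from each other and from any finite norm-bounded family of nonrandom matrices with convergent joint $*$-moments. See Voiculescu (1998).

\vspace{6pt}
\noindent{\bf Result 3.} Evaluate a fixed self-adjoint $*$-polynomial at $I_M\otimes U_i$, with $U_i$ independent $n\times n$ Haar unitary matrices, and at nonrandom $Mn\times Mn$ matrices of norm at most $R$. Call the result $H$. For smooth $\phi$, the expected normalized trace of $\phi(H)$ differs by at most
\[
CM^2n^{-2}(\log n)^2\|\phi\|_{C^7}
\]
from its value when the $U_i$ are replaced by free Haar unitaries, free from the $n\times n$ matrices. Here $C$ also depends on the polynomial. See Parraud (2022).

\vspace{6pt}
\noindent{\bf Result 4.} Let $x=u\Sigma u'$, where $u,u'$ are Haar unitaries and $u,u',\Sigma$ are free. For $t,\eta>0$, the trace of $\eta^2(|x-t|^2+\eta^2)^{-1}$ is at most $\eta/(2t)$. Indeed, the symmetrized law of $|x-t|$ is the free convolution of a symmetric law with $(\delta_t+\delta_{-t})/2$ (Haagerup and Larsen, 2000). By subordination (Biane, 1998), its Cauchy transform at $i\eta$ has modulus $y/(y^2+t^2)$ for some $y>0$.

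\begin{lemma}\label{gamma}
Let $F,F'$ be independent uniform $k$-frames.
\begin{itemize}
\item[(i)] $\Gamma_k(A)\ge\Phi_k(A)-n/2$ and $\E\log|\det(F'^*AF)|\ge\Gamma_k(A)-n/2$.
\item[(ii)] If nonrandom matrices $A_1,\dots,A_K$ are multiplied with independent Haar unitary matrices between them, the mean of $\Gamma_k$ of the product is $\sum_a\Gamma_k(A_a)$.
\item[(iii)] If $A$ has singular values in $[1/\rho,\rho]$ and $q=\rank(A'-A)\le n-k$, then $\Gamma_k(A')\ge\Gamma_k(A)-2q\log\rho-\frac q2\log(en/q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v$ be the exterior product of the columns of $F$, and let matrices act on exterior powers. We have $\|Av\|\ge e^{\Phi_k(A)}|\langle v,v_0\rangle|$, where $v_0$ is formed from the top $k$ right singular vectors. This and \eqref{corner} give the first part of (i). The second follows from \eqref{corner} on conditioning on $F$. Part (ii) holds because volume ratios multiply and each factor acts on a uniformly distributed subspace.

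For (iii), let $y$ be a unit $q$-vector representing the range of $A^{-1}(A'-A)$. Then
\[
\rho^q\|A'v\|\ge\|A'v\wedge Ay\|=\|A(v\wedge y)\|\ge\rho^{-q}\|Av\|\,\|v\wedge y\|.
\]
The last factor is the volume of the projection of $y$ onto a uniform subspace of dimension $n-k\ge q$. Projecting further onto a uniform $q$-dimensional subspace and using \eqref{corner} proves (iii).
\end{proof}

\begin{lemma}\label{free}
Fix $K,\rho$ and a continuous function $\phi$. Let $M=A_0U_{i_1}A_1\cdots U_{i_K}A_K$, with nonrandom $A_a$ of norm at most $\rho$. Define $\widetilde M$ in the same way with $K$ independent Haar unitary matrices. Then, uniformly in the $A_a$ and the indices,
\[
\E\big|\Tr\phi(MM^*)-\E\Tr\phi(\widetilde M\widetilde M^*)\big|=o(n).
\]
Consequently, uniformly over words $v$ of bounded length,
\begin{equation}\label{fixed}
\E\max_k\big|\Gamma_k(v(X))-|v|g_k\big|=o(n).
\end{equation}
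\end{lemma}

\begin{proof}
Passing to a subsequence, we may fix the pattern of equal indices and assume that the $A_a$ converge jointly in $*$-moments to elements $b_a$. By Result 2, $M$ converges to
\[
b_0(h_1b_1h_1^{-1})\cdots(h_Kb_Kh_K^{-1})h_K,\qquad h_a=u_{i_1}\cdots u_{i_a}.
\]
The elements $1,h_1,\dots,h_K$ of the free group are distinct, so the corresponding conjugates of the algebra generated by the $b_a$ are free. Thus the limit law of $MM^*$ does not depend on the indices. This proves the first claim.

Now take $M=v(X)$, with $\widetilde M$ independent of it. Their singular values lie in a fixed compact subset of $(0,\infty)$, so $\E\sum_j|\log s_j(M)-\log s_j(\widetilde M)|=o(n)$. Then \eqref{fixed} follows from \eqref{Glip} and Lemma \ref{gamma}(ii).
\end{proof}

The next lemma is the main tool. Write $\omega(\delta)=\delta\log(1/\delta)$ for $0<\delta\le1/8$.

\begin{lemma}\label{rank}
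Let $f(X_1,\dots,X_d)$ be a polynomial of order $K_i$ in $X_i$. Let $X_1',\dots,X_d'$ be random matrices, coupled in any way with the $X_i$, such that $\|X_i'-X_i\|\le12R$ and $\E\rank(X_i'-X_i)\le8\delta n$. Then
\[
\E\log|f(X_1',\dots,X_d')|\le\E\log|f(X_1,\dots,X_d)|+C\omega(\delta)\,n\sum_iK_i .
\]
\end{lemma}

\begin{proof}
First let $h$ have order $K$ in an $n\times q$ matrix, $1\le q\le n$. For $A$ of size $q\times q$ and $B$ of size $n\times q$, put
\[
\hat h\begin{pmatrix}A\\B\end{pmatrix}=h(BA^{-1})(\det A)^K .
\]
Up to sign, $\det A$ times a minor of $BA^{-1}$ is a maximal minor of the stacked matrix. So $\hat h$ is a polynomial, and $\hat h(SD)=\hat h(S)(\det D)^K$ for $q\times q$ matrices $D$.

Fix an $n\times q$ matrix $Y$, and let $S_0=\binom IY(I+Y^*Y)^{-1/2}$. Let $S=\binom AB$ have independent complex normal entries of variance $1/n$. The matrix $(I-S_0S_0^*)S$ is independent of $S_0^*S$, and its law is invariant under multiplication by a phase. By subharmonicity,
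\[
\E\log|\hat h(S)|\ge\E\log|\hat h(S_0S_0^*S)|=\log|\hat h(S_0)|+K\E\log|\det A| .
\]
This says that
\[
\log|h(Y)|\le\E\log|h(BA^{-1})|+\tfrac K2\log\det(I+Y^*Y).
\]
Given $B$, apply Lemma \ref{lip} to $D\mapsto\log|h(BD)|$, comparing $A^{-1}$ with $\delta I$. Since the law of $B$ is right unitarily invariant,
\[
\E\log|h(BA^{-1})|\le\E\log|h(\delta B)|+K\E\sum_j\log^+\frac1{\delta s_j(A)} .
\]
The last sum is at most $q\log(1/\delta)-\log|\det A|+\frac12\Tr A^*A$. By \eqref{corner}, for $\|Y\|\le12R$,
\begin{equation}\label{point0}
\log|h(Y)|\le\E\log|h(\delta B)|+CKq\log\frac{en}{\delta q}.
\end{equation}

Next let $f$ have order $K$ in one $n\times n$ matrix. Fix $A_0$ and $Z$, with $\rank Z=q$ and $\|Z\|\le12R$. Write $Z=YF^*$ with $F$ a $q$-frame, and let $G$ be as in Result 1. Subharmonicity gives
\[
\log|f(A_0+Z)|\le\E\log|f(A_0+\delta G(I-FF^*)+YF^*)| .
\]
Given $G$, the polynomial on the right has order $K$ in $Y$. Also, $G(I-FF^*)+BF^*$ has the law of $G$. So \eqref{point0} yields
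\begin{equation}\label{point}
\log|f(A_0+Z)|\le\E\log|f(A_0+\delta G)|+CKq\log\frac{en}{\delta q}.
\end{equation}

This inequality holds for every $A_0$ and $Z$. Apply it to the variables in turn, with $A_0=X_i$, $Z=X_i'-X_i$ and independent new matrices $G_i$. By concavity in $q$, the expected total error is at most $C\omega(\delta)n\sum K_i$.

Finally, $X_i+\delta G_i$ is bi-unitarily invariant, and its $j$-th singular value is at most $s_j(\Sigma)(1+\delta R\|G_i\|)$. By Lemma \ref{lip}, replacing it by $X_i$ lowers the expectation by at most $3\delta RnK_i$.
\end{proof}

\begin{lemma}\label{schur}
On an enlarged probability space, $X_1=Q\Theta TQ^*$, where $Q$ is unitary, $\Theta=\diag(e^{i\theta_a})$, and $T$ has the law of the triangular factor in the QR decomposition of $X_1$. Moreover,
\begin{equation}\label{angles}
\E\Big(\Big|\sum_{a\in I}e^{ip\theta_a}\Big|^2\ \Big|\ T\Big)\le n
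\end{equation}
for every integer $p\ne0$ and every index set $I$ determined by $T$. In particular, $\E\Psi_k(X_1)\ge\E\sum_{a\le k}\log T_{aa}=g_k$.
\end{lemma}

\begin{proof}
Suppose first that $X_1$ has a bi-unitarily invariant density $\varrho$. Summed over the orderings of the eigenvalues, the Schur form $S$ has density proportional to $D(z)\varrho(S)$, where $z_a=S_{aa}$ and $D(z)=\prod_{a<b}|z_a-z_b|^2$. Let $r_a=|z_a|$. The average of $D(z)$ over the arguments is
\[
D_0(r)=\sum_\sigma\prod_ar_{\sigma(a)}^{2(n-a)} .
\]
Select an ordering with probability $\prod_ar_a^{2(n-a)}/D_0(r)$, and write $S=\Theta T$. Then $(\theta,T)$ has density proportional to
\[
\frac{D(z)}{D_0(r)}\prod_ar_a^{2(n-a)+1}\varrho(T).
\]
So $T$ has the law of the QR factor. Given $T$, the arguments have density $D/D_0$ with respect to the uniform law.

Expand $D$ as a double sum over permutations. For $a\ne b$, only pairs of permutations differing by the transposition of $a$ and $b$ contribute to $\E(e^{ip(\theta_a-\theta_b)}\mid T)$. Each has negative sign. So this conditional expectation is real and nonpositive, which gives \eqref{angles}.

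The same sign property, tested against nonnegative continuous functions of $T$, is preserved by weak limits. Approximating $\Sigma$ by random diagonal matrices with densities gives the lemma for \eqref{model}.
\end{proof}

\begin{lemma}\label{nil}
For $0<\delta\le1/8$ there is an integer $L=L(\delta,R)\ge1/\delta$ with the following property. For large $n$ and $1\le k\le(1-\delta)n$, there is a random matrix $X'$, independent of $X_2,X_3,\dots$, with $\|X'\|\le11R$ and $\E\rank(X'-X_1)\le5\delta n$. It preserves both parts of an orthogonal decomposition $\C^n=\cH\oplus\cG$, and:
\begin{itemize}
\item[(i)] $\cG\cong\C^L\otimes\C^p$ with $p=\lfloor\delta n/L\rfloor$, and $X'$ acts on $\cG$ by the nilpotent shift $e_0\mapsto e_1\mapsto\dots\mapsto e_{L-1}\mapsto0$ in the first factor;
\item[(ii)] in an orthonormal basis of $\cH$, $X'=\left(\begin{smallmatrix}T_1&*\\0&T_2\end{smallmatrix}\right)$, where $T_1$ is $k\times k$ and $T_2^L=0$. The number $\alpha=\log|\det T_1|$ satisfies $\alpha\ge-n\log R$ and $\E\alpha=g_k$.
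\end{itemize}
\end{lemma}

\begin{proof}
Put $\ell=\lceil1/\delta\rceil$. We choose a small $\eta=\eta(\ell,R)\le1$, then a large integer $b$, and set $L=b\ell$. Work in the basis $Q$ of Lemma \ref{schur}. Let $\cG$ be spanned by the last $pL$ basis vectors. Replace the corresponding rows and columns as required by (i); this is a change of rank at most $2\delta n$. Keep the upper left $k\times k$ block as $T_1$. Split the remaining indices into $b$ intervals of length at most $\lceil n/b\rceil$. We modify only the diagonal blocks belonging to these intervals.

In row $a$ of $T$, the entries to the right of the diagonal are exchangeable and their squared moduli sum to at most $R^2$. So each has second moment at most $R^2/(n-a)$. Let $O$ be the direct sum of the strictly upper triangular parts of our blocks. For $b$ large,
\[
\E\Tr O^*O\le Cn\log(eb)/b\le\eta^2\delta n .
\]
Delete, block by block, the singular components of $O$ larger than $\eta$. This change has expected rank at most $\delta n$.

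Partition the annulus $1/R\le|z|\le R$ by circles and equally spaced rays into cells of diameter at most $\eta$, invariantly under rotation by $2\pi/\ell$. Apply \eqref{angles} and the Erd\H os--Tur\'an inequality to the diagonal entries lying in one block and one ring. It follows that all but an expected number $o(n)$ of these entries can be grouped, within blocks, into $\ell$-tuples lying within $\eta$ of $(\zeta e^{2\pi ij/\ell})_{j<\ell}$. Here $\zeta$ is a point of the annulus depending on the tuple. In each block, set the rows and columns of the ungrouped indices to zero.

On the span of the grouped indices, a block now has the form $B=D+O'$, where $D$ is the diagonal matrix of the exact tuples and $\|O'\|\le2\eta$. Let $\mathcal V$ be spanned by the indicator vectors of the tuples. Then $\mathcal V,D\mathcal V,\dots,D^{\ell-1}\mathcal V$ form an orthogonal decomposition. The map $(v_j)_{j<\ell}\mapsto\sum_jD^jv_j$ on $\mathcal V^\ell$ has singular values in $[R^{-\ell},R^\ell]$.

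Hence, for $\eta$ small in terms of $\ell$ and $R$, the spaces $\mathcal V,B\mathcal V,\dots,B^{\ell-1}\mathcal V$ form a direct sum decomposition, and the projection $\pi$ onto the last summand along the others has norm at most $2$. Replace $B$ by $B(I-\pi)$. This matrix has norm at most $9R$ and its $\ell$-th power is zero. Over all blocks, this last change has rank at most $n/\ell\le\delta n$.

The resulting $T_2$ is block triangular, with $b$ diagonal blocks whose $\ell$-th powers vanish. So $T_2^L=0$. Adding up the changes gives the bounds on norm and rank. The claims on $\alpha$ follow from Lemma \ref{schur}.
\end{proof}

We record some consequences. For $r\ge L$, the matrix $X'^r$ has rank $k$, and its range and kernel do not depend on $r$. So there are $k$-frames $V,W$, with columns in $\cH$, such that
\begin{equation}\label{cut}
X'^r=VD_rW^*,\qquad\log|\det D_r|\ge r\alpha\qquad(r\ge L).
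\end{equation}
Let $P$ be the orthogonal projection onto $\cH$, and put $Y_r=PX'^r$. By (ii) and Lemma \ref{gamma}(i),
\begin{equation}\label{crudeY}
\Gamma_k(X'^r)\ge\Gamma_k(Y_r)\ge r\alpha-n/2\qquad(r\ge0).
\end{equation}
Furthermore, given $\eps>0$, for all sufficiently small $\delta$, all large $n$ and all $k\le(1-\eps)n$,
\begin{equation}\label{fineY}
\E\Gamma_k(Y_r)\ge rg_k-\eps n(r+1)\qquad(r\ge0).
\end{equation}
For $r\ge1/\eps$ this follows from \eqref{crudeY}. For $r<1/\eps$, the rank of $Y_r-X_1^r$ has mean at most $5\delta n(r+1)$. Use Lemma \ref{gamma}(iii) when this rank is at most $\sqrt\delta\,n$, and \eqref{crudeY} otherwise. This gives $\E\Gamma_k(Y_r)\ge\E\Gamma_k(X_1^r)-\eps n/2$ for small $\delta$, and \eqref{fixed} completes the verification.

\begin{lemma}\label{segment}
Condition on $X'$, $\cH$ and $\cG$. Let $v$ be a word that begins and ends with letters other than $1$, and write
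\[
f_v=\det\big(W^*X_{i_1}X'^{r_1}X_{i_2}\cdots X'^{r_{K-1}}X_{i_K}V\big),
\]
where $i_1,\dots,i_K$ are the letters of $v$ other than $1$, and $r_a$ is the number of ones between $i_a$ and $i_{a+1}$. Assume $0\le r_a<L$. Then
\begin{equation}\label{crude}
\E\log|f_v|\ge-Cn|v| .
\end{equation}
If $|v|\le2N$ and $n\ge n_0(R,\delta,N)$, then
\begin{equation}\label{fine}
\E\log|f_v|\ge Kg_k+\sum_{a=1}^{K-1}\Gamma_k(Y_{r_a})-2n-C\omega(\delta)Kn .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lip}, the expectation does not increase when the singular values of each $X_i$ are lowered to $k$ copies of $1/R$ and $n-k$ zeros. That is, we may replace $X_i$ by $R^{-1}F_iF_i'^*$, with independent uniform $k$-frames. Then $f_v$ becomes
\[
R^{-kK}\det(W^*F_{i_1})\prod_{a=1}^{K-1}\det(F_{i_a}'^*X'^{r_a}F_{i_{a+1}})\ \det(F_{i_K}'^*V).
\]
Now \eqref{corner}, Lemma \ref{gamma}(i) and \eqref{crudeY} give \eqref{crude}.

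To prove \eqref{fine}, consider the $k\times k$ matrix
\[
M=W^*X_{i_1}Y_{r_1}X_{i_2}\cdots Y_{r_{K-1}}X_{i_K}V .
\]
Define $\widetilde M$ in the same way with $K$ independent copies of $X_1$. By Lemma \ref{gamma}(i) and (ii),
\[
\E\log|\det\widetilde M|\ge\beta:=Kg_k+\sum_a\Gamma_k(Y_{r_a})-n/2,
\]
and $|\beta|\le CNn$. For fixed $\eta\in(0,1)$, let $h(M)=\sum_j\log\max(s_j(M),\eta)$. Lemma \ref{free}, applied to $WMV^*$, shows that the event
\[
\Omega=\{h(M)\ge\beta-n\}
\]
has probability $1-o(1)$, uniformly in the conditioning and in $v$.

Let $q$ be the number of singular values of $M$ below $\eta$. Since $\|M\|\le e^{CN}$, on $\Omega$ we have $q\log(1/\eta)\le CNn$. Choose $\eta=\eta(R,\delta,N)$ so small that this forces $Kq\le p$. Raising these $q$ singular values to $\eta$ gives a matrix $\Delta$, of rank at most $q$ and norm at most $1$, with $\log|\det(M+\Delta)|=h(M)$.

We now produce $M+\Delta$ by perturbing the letters. If $K=1$, put $H=W\Delta V^*$. If $K\ge2$, factor $\Delta=\Delta_1\Delta_2$ through $\C^q$, with both factors of norm at most $1$. Choose isometries $J_1,\dots,J_{K-1}:\C^q\to\C^p$ with orthogonal ranges, and put
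\[
H=W\Delta_1(e_{r_1}\otimes J_1)^*+\sum_{a=2}^{K-1}(e_0\otimes J_{a-1})(e_{r_a}\otimes J_a)^*+(e_0\otimes J_{K-1})\Delta_2V^* .
\]
On $\Omega$, set $X_i''=PX_iP+H$ for all the letters $i\ne1$ of $v$.

Let $\cG_a=\C^L\otimes J_a\C^q$. The matrix $X'$ preserves $\cH$ and each $\cG_a$, the matrices $PX_iP$ annihilate $\cG$, and $H$ maps
\[
\cH\to\cG_{K-1}\to\dots\to\cG_1\to\cH .
\]
Expand the product that defines $f_v(X'')$. A term that uses $H$ must use it $K$ times in order to return to $\cH$. So only two terms survive. The one without $H$ is $M$. The one with $K$ factors $H$ is $\Delta$, because $X'^{r_a}(e_0\otimes J_a)=e_{r_a}\otimes J_a$. Thus $\log|f_v(X'')|=h(M)\ge\beta-n$ on $\Omega$. Also $\|H\|\le1$ and $\rank(X_i''-X_i)\le3\delta n$.

Outside $\Omega$, take for $X''$ a tuple of matrices of norm at most $R$ with $\log|f_v(X'')|\ge-Cn|v|$. One exists by \eqref{crude}. Then $\E\log|f_v(X'')|\ge\beta-n-o(n)$, and Lemma \ref{rank} gives \eqref{fine}.
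\end{proof}

We can now prove \eqref{up} and \eqref{low}.

\vspace{8pt}
\noindent{\it Proof of \eqref{up}.} Cut $w$ into $\lceil m/\ell\rceil$ words of length at most $\ell$. The function $\Phi_k$ is subadditive under products. By Lemma \ref{gamma}(i) and \eqref{fixed}, the left side of \eqref{up} is at most $\lceil m/\ell\rceil(n/2+o(n))$. Since $\ell$ is arbitrary, \eqref{up} follows. \qed

\vspace{8pt}
\noindent{\it Proof of \eqref{low} under (a).} Replacing $w$ by $w^n$ changes neither richness nor $\Psi_k/m$, so we may assume $m\ge n$. Fix $\eps\in(0,1/8)$. The increments in $k$ of $\Psi_k/m$ and of $g_k$ are bounded by $\log R$, so we may also assume $k\le(1-\eps)n$. By \eqref{chain}, it is enough to show that $f=\Tr\wedge^kw(X)$ satisfies
\begin{equation}\label{goal}
\E\log|f|\ge mg_k-C\eps nm
\end{equation}
for large $n$. Take $\delta\le\eps^2$ so small that $\omega(\delta)\le\eps$ and \eqref{fineY} holds. Take $L$ from Lemma \ref{nil}, and $N$ such that $w$ is $(L,N)$-rich.

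Suppose that the first alternative in the definition of richness holds. By Lemma \ref{rank}, we may replace $X_1$ by $X'$ at a cost $C\eps nm$. If $w$ contains only the letter $1$, then $\log|f|=m\alpha$ and \eqref{goal} follows. Otherwise, cut the cyclic word at its maximal runs of ones of length at least $L$:
\[
w=1^{t_1}v_1\,1^{t_2}v_2\cdots1^{t_J}v_J\quad\text{up to rotation},\qquad1\le J\le m/L .
\]
By \eqref{cut}, the polynomial factors exactly:
\[
f(X',X_2,X_3,\dots)=\prod_{j=1}^J\det D_{t_j}\cdot f_{v_j}.
\]
The mean logarithm of $|\det D_{t_j}|$ is at least $t_jg_k$. If $|v_j|\le2N$, then \eqref{fine} and \eqref{fineY} give
\[
\E\log|f_{v_j}|\ge|v_j|g_k-C\eps n|v_j|-2n .
\]
If $|v_j|>2N$, at least half of the positions of $v_j$ begin a window with no $L$ consecutive ones. So these words have total length at most $2m/L$, and for them we use \eqref{crude}. Summing and using $1/L\le\eps$ gives \eqref{goal}.

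Suppose now that the second alternative holds. Mark each letter of the alphabet independently with probability $\eps$. The expected proportion of marked positions is $\eps$. The expected proportion of windows with no marked letter is at most $1/L+(1-\eps)^L\le2\eps$. Fix a marking for which both proportions are at most $3\eps$.

As in the proof of \eqref{crude}, we may replace each marked $X_i$ by $R^{-1}F_iF_i'^*$. Let $v_1,\dots,v_J$, with $1\le J\le3\eps m$, be the possibly empty stretches between successive marked positions. Then $f$ factors, and Lemma \ref{gamma}(i) gives
\[
\E\log|f|\ge\sum_{j=1}^J\E\Gamma_k(v_j(X))-CJn .
\]
The stretches longer than $2N$ have total length at most $6\eps m$, and for them $\Gamma_k(v_j(X))\ge-n|v_j|\log R$. For the others we use \eqref{fixed}. This proves \eqref{goal}. \qed

\vspace{8pt}
\noindent{\it Proof of \eqref{low} under (b).} We may assume that $w=i_1\cdots i_m$ is not a proper power of a shorter word. The case $m=1$ is contained in Lemma \ref{schur}, so let $m\ge2$. Fix $t\in[1/R,R]$ and $\delta\in(0,1/8)$. Write $\C^n=\cH\oplus\cG$, where now $\cG$ is spanned by the last $\lfloor\delta n\rfloor$ coordinate vectors, and put $n'=\dim\cH$.

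A Haar matrix in $U(n)$ can be coupled with a Haar matrix in $U(n')\oplus I$ so that the difference has rank at most $2\delta n$. So there are independent matrices $X_i^0$ on $\cH$, of the form \eqref{model} with the corner $\Sigma^0$ of $\Sigma$, such that $\rank(X_i-X_i^0\oplus0)\le5\delta n$. With matrix units indexed modulo $m$, let
\[
\cM=\sum_{j=1}^mE_{j,j+1}\otimes X^0_{i_j}-tI .
\]

The free model of $\cM+tI$ has the same $*$-moments as $x=u\Sigma^0u'$. To see this, note that unbalanced moments vanish by phase invariance, while balanced moments are averages over closed walks on $\mathbb Z$. Along the periodically extended word, write the $j$-th factor as
\[
h_{j-1}^{-1}\big[(h_{j-1}u_{i_j})\Sigma^0(h_{j-1}u_{i_j})^{-1}\big]h_j,\qquad h_j=h_{j-1}u_{i_j}u'_{i_j}.
\]
The outer factors cancel along a closed walk, and the bracketed elements are free copies of $\Sigma^0$. So the moments do not depend on the word.

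Put $\eta=n^{-1/5}$, and
\[
\chi(s)=\frac{\eta^2}{s^2+\eta^2},\qquad\phi(s)=\tfrac12\log(s^2+\eta^2)-\chi(s).
\]
After a smooth cutoff outside $[-2R,2R]$, both functions have $C^7$ norm at most $C\eta^{-7}$. Apply Result 3 to the Hermitizations of $\cM$ and of $X_1^0-t$. The error is $O(m^2n^{-2}\eta^{-7}\log^2n)=o(\eta)$. Together with Result 4, this gives
\begin{equation}\label{wegner}
\begin{split}
\E\sum_j\chi(s_j(\cM))&\le C\eta nm,\\
\E\sum_j\phi(s_j(\cM))&\ge m\E\log|\det(X_1^0-t)|-o(nm).
\end{split}
\end{equation}
Let $q=\lfloor\dim\cG/m\rfloor$. Since $\eta m^2\to0$, the event $\Omega$ that $\cM$ has at most $q$ singular values below $\eta$ has probability $1-o(1)$. We have $\phi(s)\le\log s$ for $s\ge\eta$, and $\phi\le C$ on $[0,2R]$. So on $\Omega$,
\[
\Phi_{n'm-q}(\cM)\ge\sum_j\phi(s_j(\cM))-Cq .
\]

Block elimination writes
\[
\cM=A\,\diag\big(-tI_{n'(m-1)},\ t^{1-m}(w(X^0)-t^m)\big)\,B,
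\]
where $A$ and $B$ have determinant $1$, and they and their inverses have norm at most $e^{Cm}$. In particular $\Phi_{n'm-q}(A)=\Phi_q(A^{-1})\le Cmq$, and likewise for $B$. Hence
\[
\Phi_{n'-q}(w(X^0)-t^m)\ge\Phi_{n'm-q}(\cM)-Cmq .
\]
Adding $1$ to the $q$ smallest singular values gives $\Delta$, of rank $q$ and norm $1$, such that on $\Omega$
\begin{equation}\label{repair}
\log|\det(w(X^0)+\Delta-t^m)|\ge\sum_j\phi(s_j(\cM))-C\delta n .
\end{equation}

Choose orthogonal $q$-dimensional subspaces $\cG_1,\dots,\cG_{m-1}$ of $\cG$, and let $\cG_0=\cG_m=\cH$. Choose contractions $H_j:\cG_j\to\cG_{j-1}$, extended by zero, with $H_1\cdots H_m=\Delta$. On $\Omega$ put
\[
X_i'=X_i^0\oplus0+\sum_{j:\,i_j=i}H_j .
\]
Expand $\Tr w(X')^r$ over closed paths. Every excursion from $\cH$ occupies $m$ consecutive positions of the cyclic word $w^r$ and spells $w$. Since $w$ is not a proper power, these positions form one of the $r$ given copies of $w$. Therefore $\Tr w(X')^r=\Tr(w(X^0)+\Delta)^r$ for all $r\ge1$, and these two matrices have the same nonzero eigenvalues. Outside $\Omega$ put $X_i'=0$.

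Apply Lemma \ref{rank} to $\det(w(X)-t^m)$, and use \eqref{wegner} and \eqref{repair}. Since $\phi\le C$, discarding the complement of $\Omega$ costs $o(nm)$. We obtain
\begin{equation}\label{pot}
\E\log|\det(w(X)-t^m)|\ge m\E\log|\det(X_1^0-t)|-C\omega(\delta)nm-o(nm).
\end{equation}

For $a\in[-\log R,\log R]$, define
\[
p_n(a)=\frac1n\max_k\Big(\frac{\Psi_k(w(X))}m+(n-k)a\Big),\qquad
\bar p_n(a)=\frac1n\max_k\big(g_k+(n-k)a\big).
\]
The law of $w(X)$ is invariant under multiplication by a phase. By Jensen's formula, the left side of \eqref{pot} equals $nm\,\E p_n(\log t)$. In the same way, Lemma \ref{schur} gives, for $k\le n'$,
\[
\E\log|\det(X_1^0-t)|\ge\Gamma_k(\Sigma^0)+(n'-k)\log t .
\]
Projecting onto $\cH$ and using Lemma \ref{gamma}(iii), we have $\Gamma_k(\Sigma^0)\ge\Gamma_k(\Sigma^0\oplus0)\ge g_k-C\omega(\delta)n$. The indices $k>n'$ change $\bar p_n$ by at most $C\delta$. Since $\delta$ is arbitrary, $\E p_n(a)\ge\bar p_n(a)-o(1)$ for each $a$.

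On the other hand, \eqref{up} applied to $w^n$ gives $\E\sup_a(p_n-\bar p_n)^+\to0$. Both functions are $1$-Lipschitz, so $\E\sup_a|p_n-\bar p_n|\to0$. The sequences $\Psi_k/m$ and $g_k$ are concave, with increments in $[-\log R,\log R]$. They are therefore the minima over $a$ of $np_n(a)-(n-k)a$ and of $n\bar p_n(a)-(n-k)a$. This proves \eqref{low}, and with it Theorem \ref{thm2}. \qed

\vspace{8pt}
\noindent{\it Proof of Theorem \ref{thm1}.} The matrix $X=A^{-1}B$ is bi-unitarily invariant, and its singular value distribution converges weakly in probability to a nonrandom limit (G\"otze, K\"osters and Tikhomirov, 2015). For a normalized Ginibre matrix, the logarithms of the singular values are uniformly integrable, by the quarter-circle law and the convergence of the normalized mean log-determinant. By Horn's majorization inequalities, the same holds for $X$. This gives \eqref{hyp}.

Result 1, with the analogous RQ decomposition for $A$, and Lemma \ref{gamma}(ii) yield
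\[
\frac1n\E\Gamma_{\lfloor nx\rfloor}(X)=\frac1{2n}\sum_{j\le nx}\big(\psi(n+1-j)-\psi(j)\big)\to\frac12\int_0^x\log\frac{1-y}y\,dy .
\]
The partial sums in \eqref{conc} are concave in $k$, so their increments converge as well. Thus $|z_{\lceil nx\rceil}|^{2/m_n}\to(1-x)/x$ in probability for every $x\in(0,1)$. This is the convergence of $\nu_n$ to $\nu$.

Finally, multiplying every $X_i$ by $e^{i\theta}$ preserves their joint law and rotates the spectrum by $m_n\theta$. Hence $\E\mu_n=\mathrm{Unif}[0,2\pi)\otimes\E\nu_n$, which completes the proof. \qed

\section*{References}
{\small
\def\paperref{\par\noindent\hangindent 25pt}

\paperref Aoun, R. and Sert, C. (2021). Law of large numbers for the spectral radius of random matrix products. {\it Amer. J. Math.} 143, 995--1010.

\paperref Biane, P. (1998). Processes with free increments. {\it Math. Z.} 227, 143--174.

\paperref Burda, Z., Nowak, M. A. and Swiech, A. (2012). Spectral relations between products and powers of isotropic random matrices. {\it Phys. Rev. E} 86, 061137.

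\paperref Chang, S. and Qi, Y. (2017). Empirical distribution of scaled eigenvalues for product of matrices from the spherical ensemble. arXiv:1701.06926.

\paperref Clark, D. G. (2026). Lyapunov spectrum of random neural networks. arXiv:2610.12426.

\paperref Cook, N., Guionnet, A. and Husson, J. (2022). Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 58, 2284--2320.

\paperref Dedieu, J.-P. and Shub, M. (2003). On random and mean exponents for unitarily invariant probability measures on $GL_n(\C)$. {\it Ast\'erisque} 287, 1--18.

\paperref G\"otze, F., K\"osters, H. and Tikhomirov, A. (2015). Asymptotic spectra of matrix-valued functions of independent random matrices and free probability. {\it Random Matrices Theory Appl.} 4, 1550005.

\paperref Guionnet, A., Krishnapur, M. and Zeitouni, O. (2011). The single ring theorem. {\it Ann. of Math.} 174, 1189--1217.

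\paperref Haagerup, U. and Larsen, F. (2000). Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. {\it J. Funct. Anal.} 176, 331--367.

\paperref Han, Y. (2026). Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664.

\paperref Hanin, B. and Jiang, T. (2025). Global universality of singular values in products of many large random matrices. arXiv:2503.07872.

\paperref Herman, M. (1983). Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2. {\it Comment. Math. Helv.} 58, 453--502.

\paperref Ipsen, J. R. (2015). Products of independent Gaussian random matrices. arXiv:1510.06128.

\paperref Jiang, T. and Qi, Y. (2019). Empirical distributions of eigenvalues of product ensembles. {\it J. Theoret. Probab.} 32, 353--394.

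\paperref Kieburg, M. and K\"osters, H. (2016). Exact relation between singular value and eigenvalue statistics. {\it Random Matrices Theory Appl.} 5, 1650015.

\paperref Kostlan, E. (1992). On the spectra of Gaussian matrices. {\it Linear Algebra Appl.} 162--164, 385--388.

\paperref Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. {\it Comm. Math. Phys.} 103, 121--126.

\paperref Parraud, F. (2022). On the operator norm of non-commutative polynomials in deterministic matrices and iid Haar unitary matrices. {\it Probab. Theory Related Fields} 182, 751--806.

\paperref Voiculescu, D. (1998). A strengthened asymptotic freeness result for random matrices with applications to free entropy. {\it Int. Math. Res. Not.} 1998, 41--63.

\paperref Zeng, X. (2016). Eigenvalues distribution for products of independent spherical ensembles. {\it J. Phys. A} 49, 235201.
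\par}

\end{document}
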